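# Redundancy Limits for Anomaly Scores with Pairwise Clayton Quadrants

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors are often grouped by pairwise similarity so that redundant ones can be merged. How many distinct alarms can a group of similar detectors raise? We study this under the model behind the copula quadrant similarity of Davidow and Matteson: every pair among $k$ scores follows the survival Clayton copula, with one fixed parameter $\theta>0$, on a fixed upper quadrant. Each detector flags its top fraction $p$, with the threshold inside that quadrant. We determine the smallest possible probability of an alarm up to a factor $1+o(1)$ as $k\to\infty$, uniformly in $p$. When $p^\theta\log k\to0$, it is asymptotic to
$$\frac{p}{\Gamma(1+1/\theta)}\Big(\frac{\log k}{\pi}\Big)^{1/\theta},$$
which is below the value for the multivariate Clayton copula by the factor $\pi^{1/\theta}$. The largest possible probability has order $\min\{1,pk^{1/(1+\theta)}\}$. The ensembles attaining the two bounds have identical bivariate distributions, so no pairwise similarity measure distinguishes them at the population level.

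## 1 Introduction

An ensemble of anomaly detectors is useful when its members flag different observations. Davidow and Matteson (2021) compare two detectors by fitting a survival Clayton copula on the upper quadrant of their ranks. Their measure $\hat\theta_{\rm avg}$ averages an estimate $\hat\theta_{\rm frac}$, based on the fraction of points in the quadrant, and an estimate $\hat\theta_{\rm shape}$, based on their arrangement. They then cluster the detectors and regard a tight cluster as largely redundant.

That last step draws a conclusion about many detectors from information about pairs. We ask how strong such a conclusion can be when the quadrant model is correct and its parameter is known. We measure redundancy by the *coverage*, the probability that at least one detector raises an alarm.

**Related Methods.** The classical bounds for a union use pairwise intersections at one threshold (Chung and Erdős, 1952; Kounias, 1968; Hunter, 1976). For small $p$ they place our coverage between roughly $2^{1/\theta}p$ and a constant times $kp$. Schlather and Tawn (2002) and Yuen et al. (2020) bound tail quantities given finitely many extremal coefficients, each of which also concerns a common threshold. Prescribing entire bivariate margins leads to the Fréchet classes discussed by Joe (1997). We know of no earlier determination of the extreme coverages in the Clayton class as the dimension grows.

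Maxima under specified multivariate copulas, including the Clayton copula, are treated by Herrmann et al. (2024). Closest to one of our examples is the negative scaled extremal Dirichlet model of Belzile and Nešlehová (2017). For suitable parameters, their density formula gives the same bivariate tail limit as the survival Clayton copula. The tail-limit form of our example with large coverage is therefore their model. We give a version whose pairs are exactly Clayton.

**Our Approach.** The lower bound uses the second moment inequality with signed weights (Gallot, 1966; Kounias, 1968; Feng et al., 2009). We spread oscillating weights over a continuum of thresholds. For the matching example, we modulate the Lévy measure of the logarithm of an exponential variable. This shortens its upper tail while changing the resulting pair distribution by an exponentially small amount, which we then correct exactly.

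The contributions are: (i) the minimum coverage, with its exact asymptotic constant; (ii) the order of the maximum coverage; (iii) corresponding bounds as $p\to0$ when the parameters are unequal and the Clayton model holds only in the tail limit.

## 2 Copula Definitions

### 2.1 Pairwise Quadrant Model

Let $U_1,\dots,U_k$, $k\ge2$, be scores on the copula scale, so that each is uniform on $(0,1)$. Put $V_j=1-U_j$. Fix $\theta>0$ and write
$$\alpha=1/\theta,\qquad m=1+\alpha,\qquad b=1+\alpha/2 .$$
For $q\in[0,1)$, let $\mathcal P_k(\theta,q)$ be the set of joint laws with uniform margins such that, for all $i\ne j$,
$$P(V_i\le u,V_j\le v)=C_\theta(u,v):=(u^{-\theta}+v^{-\theta}-1)^{-\alpha},\qquad 0<u,v\le1-q. \tag{1}$$
This says that each pair has both the survival Clayton mass and the survival Clayton conditional density on $[q,1]^2$. For $q>0$, the population versions of $\hat\theta_{\rm frac}(q)$, $\hat\theta_{\rm shape}(q)$ and $\hat\theta_{\rm avg}(q)$ then equal $\theta$. The class $\mathcal P_k(\theta,0)$ prescribes the pairs completely and is contained in every $\mathcal P_k(\theta,q)$.

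### 2.2 Coverage and the Multivariate Clayton Copula

For $p\in(0,1)$, define
$$A(p)=P\big(\min_j V_j\le p\big),\qquad s=p^{-\theta}-1 .$$
The ratio $A(p)/p\in[1,k]$ is an effective number of detectors.

Let $W$ be a gamma variable with shape $\alpha$ and unit scale. Its distribution function $G$ satisfies
$$\frac{e^{-y}y^\alpha}{\Gamma(1+\alpha)}\le G(y)\le\frac{y^\alpha}{\Gamma(1+\alpha)},\qquad G(\kappa y)\le\kappa^\alpha G(y)\quad(\kappa\ge1). \tag{2}$$

The multivariate Clayton model is $V_j^{-\theta}-1=E_j/W$, with standard exponential variables $E_j$ independent of each other and of $W$ (Marshall and Olkin, 1988). It belongs to $\mathcal P_k(\theta,0)$. Since $\max_jE_j/\log k\to1$ in every $L^r$, $r<\infty$, (2) shows that its coverage is
$$E\,G\big(\max_jE_j/s\big)=(1+o(1))\,G\Big(\frac{\log k}{s}\Big), \tag{3}$$
uniformly in $p$.

## 3 Coverage Bounds

The first result says that the most redundant group of $k$ detectors has the coverage of a multivariate Clayton group of size $k^{1/\pi}$.

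**Theorem 1.** *Fix $\theta>0$. There is a sequence $\delta_k\to0$, depending only on $\theta$, such that the following hold for all large $k$.*

*(a) For every $q\in[0,1)$, every law in $\mathcal P_k(\theta,q)$ and every $p\in(0,1)$ with $p\le1-q$,*
$$A(p)\ge(1-\delta_k)\,G\Big(\frac{\log k}{\pi s}\Big).$$

*(b) There is an exchangeable law in $\mathcal P_k(\theta,0)$ such that, simultaneously for all $p\in(0,1)$,*
$$A(p)\le(1+\delta_k)\,G\Big(\frac{\log k}{\pi s}\Big).$$

By (2), this gives the formula in the abstract when $p^\theta\log k\to0$. For fixed $p\le1-q$, it shows that the coverage must tend to one, however large the fixed similarity $\theta$ is.

At the other extreme, the effective number of detectors is a power of $k$.

**Theorem 2.** *Let $\bar p=pk^{1/(1+\theta)}$.*

*(a) If $\bar p\le1-q$, every law in $\mathcal P_k(\theta,q)$ satisfies $A(p)\le m\bar p$.*

*(b) There are a constant $c_\theta>0$ and an infinite exchangeable sequence with the following properties. For every $k$, its first $k$ terms have a law in $\mathcal P_k(\theta,0)$ and satisfy $A(p)\ge c_\theta\min\{1,\bar p\}$ for all $p$. As $k\to\infty$ and $\bar p\to0$,*
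$$\liminf\frac{A(p)}{\bar p}\ge\Gamma(1+1/m)\,\Gamma(1+m)^{1/m}\ge\frac me .$$

Since $A(p)\le1$, the maximum coverage has order $\min\{1,\bar p\}$, with constants depending only on $\theta$ and $q$.

In practice the similarities within a cluster differ, and the Clayton model may be only a limiting approximation. Suppose instead of (1) that the margins are uniform and that, for some $\theta_{ij}>0$ and all $u,v>0$,
$$\lim_{p\to0}p^{-1}P(V_i\le pu,V_j\le pv)=\Lambda_{\theta_{ij}}(u,v),\qquad \Lambda_\theta(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta}. \tag{4}$$

**Theorem 3.** *Assume (4) for all $i\neq j$.*

*(a) If all $\theta_{ij}\le\theta$, then for a sequence $\delta_k\to0$ depending only on $\theta$,*
$$\liminf_{p\to0}\frac{A(p)}p\ge\frac{1-\delta_k}{\Gamma(1+\alpha)}\Big(\frac{\log k}\pi\Big)^{\alpha}.$$

*(b) If $\theta_{1j}\ge\theta$ for all $j\ge2$, then $\limsup_{p\to0}A(p)/p\le mk^{1/(1+\theta)}$.*

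The ensembles of Theorems 1 and 2 satisfy (4). Thus (a) has the best asymptotic constant and (b) has the best order. Theorem 3 also bounds the extremal coefficient of any extreme-value copula with bivariate Galambos margins, since that coefficient is $\lim_{p\to0}A(p)/p$.

The next section describes the ensembles. The theorems are proved in the Appendix.

## 4 Example Ensembles

### 4.1 Scale Mixtures

We use the coordinates $X_j=V_j^{-\theta}-\tfrac12>\tfrac12$. A law belongs to $\mathcal P_k(\theta,0)$ exactly when every pair has density
$$K(x,x')=\frac{\Gamma(2b)}{\Gamma(\alpha)}(x+x')^{-2b},\qquad x,x'>\tfrac12 .$$
An alarm occurs when $\max_jX_j\ge s+\frac12$.

Let $Z>0$ have density $f$ and survival function $\bar F$. Let $\mu_w$ be the law of $Z/w$ conditioned to exceed $\frac12$, and set
$$\rho(dw)=\frac{\bar F(w/2)^2\,w^{\alpha-1}}{\Gamma(\alpha)}\,dw,\qquad M_Z=\int_0^\infty\mu_w^{\otimes k}\,\rho(dw).$$
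The measure $M_Z$ need not have mass one. Each of its pair margins has density
$$K_Z(x,x')=\frac1{\Gamma(\alpha)}\int_0^\infty f(wx)f(wx')\,w^{2b-1}\,dw. \tag{5}$$
A standard exponential $Z$ gives $K_Z=K$ and recovers the multivariate Clayton model.

### 4.2 Inverse Gamma Ensemble

Let $1/Z$ be gamma with shape $m$, so that $f(t)=t^{-2b}e^{-1/t}/\Gamma(m)$. Replacing $w$ by $1/w$ in (5) gives
$$K_Z(x,x')=\frac{\Gamma(2b)}{\Gamma(\alpha)\Gamma(m)^2}(xx')^{-2b}\Big(\frac1x+\frac1{x'}\Big)^{-2b}=\frac{K(x,x')}{\Gamma(m)^2}.$$
Hence $\Gamma(m)^2\rho$ is a probability measure. Draw $w$ from it, and then draw $X_1,X_2,\dots$ independently from $\mu_w$. Every pair is exactly Clayton, but the conditional tails are polynomial rather than exponential. This is the sequence in Theorem 2(b).

### 4.3 Modulated Ensemble

For small coverage we want a variable $Z$ that is nearly exponential but rarely exceeds a prescribed level $\lambda$ by much. Lemma 2 constructs one for which a multiple of $K_Z$ agrees with $K$ to relative error roughly $e^{-\pi\lambda}$. Lemma 3 shows that $k$ variables can absorb a relative error of order $1/k$ in their pair distribution, measured in a suitable norm. Balancing these errors gives $\lambda\approx\pi^{-1}\log k$. The ensemble in Theorem 1(b) mixes a multiple of $M_Z$ with a small correcting component.

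### 4.4 Common Floor Ensemble

The quadrant fraction alone forces no unbounded growth of $A(p)/p$. Take independent $T_0,T_1,\dots$ in $[0,1]$ with distribution functions
$$P(T_0\le u)=\{u^\theta(2-u^\theta)\}^\alpha,\qquad P(T_j\le u)=(2-u^\theta)^{-\alpha}\quad(j\ge1),$$
and put $V_j=\max(T_0,T_j)$. Each $V_j$ is uniform, and
$$P(V_i\le p,V_j\le p)=p(2-p^\theta)^{-\alpha}=C_\theta(p,p).$$
The population value of $\hat\theta_{\rm frac}$ is therefore $\theta$ at every threshold. Yet $A(p)\le P(T_0\le p)\le2^\alpha p$ for every $k$.

## 5 Anomaly Score Combination

Suppose a cluster is replaced by one representative. The representative keeps the share $p/A(p)$ of the observations flagged by the cluster.

Take $k$ large and $p\le k^{-1/(1+\theta)}$. This share has order $(\log k)^{-1/\theta}$ in the modulated ensemble and order $k^{-1/(1+\theta)}$ in the inverse gamma ensemble. The two ensembles have the same bivariate laws. They therefore have the same population similarity matrix and spectral embedding under every pairwise measure.

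Any prediction of this share from the bivariate laws must consequently be wrong, on one of the two ensembles, by a factor at least of order
$$\Big\{\frac{k^{1/(1+\theta)}}{(\log k)^{1/\theta}}\Big\}^{1/2}.$$
The same holds for the alarm rate $A(p)$ of the maximum-rank ensemble. These quantities can still be estimated from the full score matrix, but doing so uses information beyond the pair distributions.

## 6 Discussion

Within the common-parameter model, the theorems describe what pairwise information implies about coverage. The bounds use only the quadrant, while the examples match the Clayton copula on the whole square. Knowing that the pairs are also Clayton outside the quadrant would improve neither the asymptotic minimum nor the order of the maximum.

**Comparison with $\chi$ and $\bar\chi$.** At a given threshold these measures, like $\hat\theta_{\rm frac}$, depend only on the quadrant fraction. That information permits a bounded effective number of detectors, by Section 4.4. When $kp\le1$ it also permits a number linear in $k$: give the alarm sets a common core of mass $C_\theta(p,p)$ and make them otherwise disjoint. The Clayton shape excludes both behaviors for sufficiently small $p$. This supports the emphasis that Davidow and Matteson place on shape.

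**Comparison with the Multivariate Clayton Copula.** By (3), the usual extension of the pair model has the smallest possible order of coverage, though not the smallest constant. Adopting it on the strength of good bivariate fits is close to assuming the greatest possible redundancy.

Three limitations remain. The bounds require (1) or (4), and do not follow from fitted parameter values under an arbitrary misspecified model. Theorem 1 is asymptotic in $\log k$, so its constant should not be used as an approximation for small ensembles. Finally, we determine the leading constant of the maximum only within a factor $e$, as $k\to\infty$ and $\bar p\to0$.

# Appendix

The notation $\lesssim$ hides constants depending only on $\theta$ and on other parameters declared fixed. We use the beta integral
$$\int_{\mathbb R}\{2\cosh(\tau/2)\}^{-2a}e^{i\xi\tau}d\tau=\frac{\Gamma(a+i\xi)\Gamma(a-i\xi)}{\Gamma(2a)},\qquad \Re a>0,\ \xi\in\mathbb R. \tag{6}$$
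We also use Stirling's bound $|\Gamma(a+i\xi)|\lesssim(1+|\xi|)^{a-1/2}e^{-\pi|\xi|/2}$, valid for bounded real $a$ when $a+i\xi$ stays away from the poles. Throughout,
$$y=\frac{\log k}{\pi s}.$$

## A Lower Bound on Coverage

For $\lambda\ge1$, define $h(\sigma)=0$ for $\sigma\le1$, and
$$h(\cosh\tau)=\frac2\pi\cosh\frac{\pi\lambda}2\int_0^\tau\frac{\cos\lambda t}{\cosh t}\,dt,\qquad\tau\ge0 .$$
The function $h$ is continuous and has a limit at infinity. Since $\int_0^\infty dt/\cosh t=\pi/2$, we have $h^2\le e^{\pi\lambda}$. Integration by parts gives
$$H(v):=\int_0^\infty h(\sigma)\,ve^{-v\sigma}d\sigma=\frac2\pi\cosh\frac{\pi\lambda}2\int_0^\infty e^{-v\cosh t}\,\frac{\cos\lambda t}{\cosh t}\,dt .$$
This is a normalized tail integral of the Macdonald function of order $i\lambda$. It approximates the indicator of $(0,\lambda]$.

**Lemma 1.** *For $l=1,2$, as $\lambda\to\infty$,*
$$\int_0^\infty\big|H(\lambda v)^l-1_{\{v\le1\}}\big|\,v^{\alpha-1}dv\to0 .$$

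**Proof.** Fix $c>0$ and let $z=c+i\xi$. Fubini's theorem, (6) and the identity $|\Gamma(\frac{1+i\lambda}2)|^2=\pi/\cosh(\pi\lambda/2)$ give
$$\int_0^\infty H(\lambda v)v^{z-1}dv=\frac{B_\lambda(z)}z,\qquad B_\lambda(z)=\Big(\frac2\lambda\Big)^z\,\frac{\Gamma(\frac{1+i\lambda+z}2)\Gamma(\frac{1-i\lambda+z}2)}{|\Gamma(\frac{1+i\lambda}2)|^2}.$$
Apply the asymptotic $\Gamma(w+z/2)/\Gamma(w)\sim w^{z/2}$ at $w=(1\pm i\lambda)/2$. It shows that $B_\lambda(z)\to1$ for fixed $z$. Stirling's bound gives
$$|B_\lambda(c+i\xi)|\lesssim(2+|\xi|/\lambda)^c\,e^{-\pi(|\xi|-\lambda)_+/2}\lesssim1,$$
uniformly in $\xi$ and $\lambda\ge1$.

Put $\phi(v)=H(\lambda v)-1_{\{v\le1\}}$. By the Mellin–Plancherel formula and dominated convergence,
$$\int_0^\infty\phi(v)^2v^{2c-1}dv=\frac1{2\pi}\int_{\mathbb R}\frac{|B_\lambda(c+i\xi)-1|^2}{c^2+\xi^2}\,d\xi\to0$$
for every $c>0$. In particular $\int\phi^2v^{\alpha-1}dv\to0$. Also $\int|\phi|v^{\alpha-1}dv\to0$, by Cauchy–Schwarz with $c=\alpha/2$ on $(0,1]$ and $c=\alpha+\frac12$ on $(1,\infty)$. Finally, $|H(\lambda v)^2-1_{\{v\le1\}}|\le\phi^2+2|\phi|$. ∎

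**Proof of Theorem 1(a).** Take $\lambda=\pi^{-1}\log k$, so that $h^2\le k$ and $y=\lambda/s$. Define
$$h_j=h\big((V_j^{-\theta}-1)/s\big),\qquad T=\frac1k\sum_{j=1}^kh_j .$$
Each $h_j$ vanishes unless $V_j\le p$. Hence Cauchy–Schwarz gives $(ET)^2\le A(p)\,ET^2$.

Since $p\le1-q$, condition (1) lets us compute $Eh_j$ and $Eh_ih_j$ in the multivariate Clayton model. Conditioning on $W$ there gives
$$Eh_j=EH(sW),\qquad Eh_ih_j=E[H(sW)^2]\quad(i\ne j).$$
Now $sW=\lambda W/y$, and the density of $W/y$ is at most $y^\alpha v^{\alpha-1}/\Gamma(\alpha)$. By Lemma 1, both expectations equal $G(y)+o(1)y^\alpha$, uniformly in $p$. The diagonal terms contribute to $ET^2$ at most
$$k^{-1}Eh_1^2\le p\le s^{-\alpha}=\lambda^{-\alpha}y^\alpha .$$

Fix $y_0>0$. By (2), these estimates give $A(p)\ge(1-o(1))G(y)$ uniformly over $y\le y_0$. If $y>y_0$, lower $p$ until $y=y_0$. Monotonicity of $A$ then gives
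$$A(p)\ge(1-o(1))G(y_0)\ge(1-o(1))G(y_0)G(y).$$
The error bounds do not depend on $q$ or on the joint law. Letting $y_0\to\infty$ completes the proof. ∎

## B Construction of the Modulated Ensemble

### B.1 Modulating the Exponential Law

**Lemma 2.** *Fix $\varepsilon\in(0,\frac12)$. There are positive variables $Z_\lambda$ with densities, and constants $c_\lambda\to1$, such that the following hold as $\lambda\to\infty$.*

*(i) $Z_\lambda$ converges in law to the standard exponential distribution.*

*(ii) With $n=\lambda/\varepsilon+\alpha/2$, we have $\limsup\lambda^{-1}(EZ_\lambda^n)^{1/n}\le(e\varepsilon)^{-\varepsilon}$.*

*(iii) There is a signed measure $\nu_\lambda$ on $\mathbb R$, with total variation $\|\nu_\lambda\|=o(e^{-(1-\varepsilon)^2\pi\lambda})$, such that*
$$c_\lambda K_{Z_\lambda}(x,x')=K(x,x')\Big\{1+\int\cos\big(\xi\log(x/x')\big)\,\nu_\lambda(d\xi)\Big\}.$$

**Proof.** Put $\beta=b^2/(4\varepsilon)$ and $a(t)=(1-\varepsilon)t^{-2}e^{-\beta t^2}$. Define the entire function
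$$D(z)=\int_0^\infty(e^{-zt}-1+zt)\,a(t)\cos(\lambda t)\,dt .$$
We claim that there is a positive variable $Z=Z_\lambda$ with
$$EZ^z=\Gamma(1+z)\exp\{D(-\alpha/2)-D(z-\alpha/2)\},\qquad\Re z\ge0. \tag{7}$$
With $\gamma$ denoting Euler's constant, we have the classical formula
$$\log\Gamma(1+z)=-\gamma z+\int_0^\infty\frac{e^{-zt}-1+zt}{t(e^t-1)}\,dt .$$
So the logarithm of the right side of (7) is a real multiple of $z$ plus
$$\int_0^\infty(e^{-zt}-1+zt)\Big[\frac1{t(e^t-1)}-e^{\alpha t/2}a(t)\cos\lambda t\Big]dt .$$
Since $bt-\beta t^2\le\varepsilon$,
$$t^2e^{\alpha t/2}a(t)\le e^{-\varepsilon+bt-\beta t^2}e^{-t}\le e^{-t}\le\frac t{e^t-1}.$$
The bracket therefore lies between $0$ and $2/\{t(e^t-1)\}$, so it is a Lévy density. The Lévy–Khintchine formula supplies an infinitely divisible variable $-\log Z$ satisfying (7).

*Part (i).* For fixed $z$, the Riemann–Lebesgue lemma gives $D(z)\to0$. Thus $EZ^{i\xi}\to\Gamma(1+i\xi)$, the characteristic function of the logarithm of a standard exponential variable.

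*Part (ii).* Put $R=1/\varepsilon$ and
$$\ell(\tau)=\frac{e^{-R\tau}-1+R\tau}{\tau^2}=\int_0^R(R-u)e^{-u\tau}du .$$
Then
$$\frac{D(R\lambda)}\lambda=(1-\varepsilon)\int_0^\infty\ell(\tau)e^{-\beta\tau^2/\lambda^2}\cos\tau\,d\tau .$$
The factor multiplying $\cos\tau$ decreases to zero. The integral over $[\tau_0,\infty)$ is therefore at most $2\ell(\tau_0)$ in absolute value, uniformly in $\lambda$. Since $\ell(\tau_0)\to0$, the full integral converges as $\lambda\to\infty$ to the improper integral
$$\int_0^\infty\ell(\tau)\cos\tau\,d\tau=\int_0^R\frac{(R-u)u}{1+u^2}du=\frac R2\log(1+R^2)-R+\arctan R\ge R(\log R-1).$$
The interchange of integrals is valid because $|\int_0^{\tau_0}e^{-u\tau}\cos\tau\,d\tau|\le2$. By (7) and Stirling's formula,
$$\frac1n\log EZ^n\le\log(R\lambda)-1-(1-\varepsilon)(\log R-1)+o(1)=\log\lambda+\varepsilon(\log R-1)+o(1),$$
which is (ii).

*Part (iii).* Define
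$$\Psi(\zeta)=\Gamma(b+i\zeta)\Gamma(b-i\zeta),\qquad J(\zeta)=2\int_0^\infty(1-\cos\zeta t)\,a(t)\cos(\lambda t)\,dt .$$
For real $\xi$, (7) gives
$$|EZ^{\alpha/2+i\xi}|^2=\Psi(\xi)\,e^{2D(-\alpha/2)+J(\xi)}. \tag{8}$$
The function $J$ is even and entire, with $J(0)=J'(0)=0$ and
$$J''(\zeta)=(1-\varepsilon)\pi\{\varphi(\zeta-\lambda)+\varphi(\zeta+\lambda)\},\qquad\varphi(\zeta)=\frac{e^{-\zeta^2/(4\beta)}}{\sqrt{4\pi\beta}} .$$
If $N$ is a normal variable with density $\varphi$, integrating twice shows that
$$J(\xi)=(1-\varepsilon)\pi\,E\big(|\xi|-|\lambda+N|\big)_+\qquad(\xi\in\mathbb R).$$

Now let $|\Im\zeta|\le b+1$ and write $\xi=\Re\zeta$. In this strip $J''$ is bounded uniformly in $\lambda$. Since $J'(\xi)$ is real, Taylor's formula at $\xi$ gives
$$\Re J(\zeta)\le(1-\varepsilon)\pi(|\xi|-\lambda)_++O(1). \tag{9}$$
Taylor's formula at $0$ gives
$$|J(\zeta)|\lesssim\lambda^2e^{-\varepsilon^2\lambda^2/(4\beta)}\qquad\text{if }|\xi|\le(1-\varepsilon)\lambda. \tag{10}$$

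By (8), (9) and Stirling's bound, $EZ^{\alpha/2+i\xi}$ is integrable in $\xi$. Hence $Z$ has a density $f$, and $e^{b\tau}f(e^\tau)$ is bounded and integrable, with Fourier transform $EZ^{\alpha/2+i\xi}$. Substituting $w=e^\tau$ in (5) and applying Plancherel's formula yields
$$K_Z(x,x')=\frac{(xx')^{-b}}{2\pi\Gamma(\alpha)}\int_{\mathbb R}|EZ^{\alpha/2+i\xi}|^2(x/x')^{i\xi}\,d\xi. \tag{11}$$
The same formula gives $K$ when the squared modulus is replaced by $\Psi(\xi)$.

Set $c_\lambda=e^{-2D(-\alpha/2)-J(ib)}$, which is positive and tends to one, and let
$$\Delta(\zeta)=\Psi(\zeta)\{e^{J(\zeta)-J(ib)}-1\}.$$
The only poles of $\Psi$ in $|\Im\zeta|<b+1$ are simple poles at $\pm ib$. The second factor vanishes at both, so $\Delta$ is holomorphic in this strip.

For $|\xi|>(1-\varepsilon)\lambda$, (9) and Stirling's bound give
$$|\Delta(\zeta)|\lesssim(1+|\xi|)^{2b-1}e^{-\varepsilon\pi|\xi|}\,e^{-(1-\varepsilon)^2\pi\lambda}.$$
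On the lines $\Im\zeta=\pm(b+\frac12)$, use this estimate for $|\xi|>(1-\varepsilon)\lambda$ and (10) for the remaining $\xi$. We obtain
$$I_\lambda:=\max_\pm\int_{\Im\zeta=\pm(b+1/2)}(1+|\zeta|)\,|\Delta(\zeta)|\,|d\zeta|=o\big(e^{-(1-\varepsilon)^2\pi\lambda}\big).$$

Let $d(\tau)=(2\pi)^{-1}\int_{\mathbb R}\Delta(\xi)e^{i\xi\tau}d\xi$, a real even function. Shifting the contour to the upper line for $\tau\ge0$, and to the lower line for $\tau<0$, gives
$$|d(\tau)|+|d'(\tau)|\lesssim I_\lambda e^{-(b+1/2)|\tau|}.$$
By (8) and (11), $c_\lambda K_Z=K\cdot\{1+r(\log(x/x'))\}$, where
$$r(\tau)=\frac{\{2\cosh(\tau/2)\}^{2b}}{\Gamma(2b)}\,d(\tau).$$
Thus $|r|+|r'|\lesssim I_\lambda e^{-|\tau|/2}$. Cauchy–Schwarz and Plancherel give $\|\hat r\|_1\lesssim\|r\|_2+\|r'\|_2\lesssim I_\lambda$. Since $r$ is real and even, $\nu_\lambda(d\xi)=\hat r(\xi)\,d\xi/(2\pi)$ has the required properties. ∎

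### B.2 Correcting the Pair Distribution

The next lemma uses the familiar fact that $k$ exchangeable signs can have negative correlation of order $1/k$.

**Lemma 3.** *Let $\mu$ be a probability measure on $(\frac12,\infty)$, and let $\nu$ be a signed measure on $\mathbb R$ with $\|\nu\|\le1/(32k)$. There is an exchangeable nonnegative measure on $(\frac12,\infty)^k$, depending measurably on $\mu$, whose pair margins are*
$$\Big\{1+\int\cos\big(\xi\log(x/x')\big)\nu(d\xi)\Big\}\,\mu(dx)\,\mu(dx').$$
*Its mass is at most $2$, and its one-dimensional margins are at most $2\mu$.*

**Proof.** First consider a pair density $1+cg(x)g(x')$ with respect to $\mu\otimes\mu$, where $|g|\le1$ and $|c|\le1/(16k)$.

The uniform law on sign vectors $(e_1,\dots,e_k)\in\{-1,1\}^k$ with $|\sum_je_j|\le1$ has mean zero and pair correlation at most $-1/k$. Mixing it with a common fair sign gives exchangeable centered signs with $Ee_ie_j=16c$.

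Put $\bar g=\int g\,d\mu$ and $\sigma=1+c\bar g^2$. Given the signs, draw the coordinates independently with $\mu$-densities
$$\sigma^{-1}\big\{1+c\bar g\,g(x)+\tfrac14e_j\,(g(x)-\bar g)\big\}.$$
These are nonnegative and integrate to one. After multiplying the joint law by $\sigma$, its pair density is
$$\frac{\{1+c\bar gg(x)\}\{1+c\bar gg(x')\}+c\{g(x)-\bar g\}\{g(x')-\bar g\}}{\sigma}=1+cg(x)g(x').$$

For $\nu\ne0$, draw $\xi$ from $|\nu|/\|\nu\|$ and, independently, a uniform phase $\omega\in[0,2\pi]$. Apply the preceding construction with
$$g(x)=\cos(\xi\log x+\omega),\qquad c=2\|\nu\|\frac{d\nu}{d|\nu|}(\xi),$$
and average. This gives the required pair margins because $2E_\omega g(x)g(x')=\cos(\xi\log(x/x'))$. For $\nu=0$, use $\mu^{\otimes k}$.

The formulas are measurable in $\mu$. The last assertion holds because the pair density is at most $2$. ∎

### B.3 Proof of Theorem 1(b)

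Fix $\varepsilon\in(0,\frac12)$, and take $Z=Z_\lambda$ with
$$\lambda=\frac{\log k}{(1-\varepsilon)^2\pi}.$$
By Lemma 2(iii), $\eta:=32k\|\nu_\lambda\|+1/k$ tends to zero. Take $k$ large enough that $\eta<1$.

Apply Lemma 3 with $\nu=-(1-\eta)\nu_\lambda/\eta$ and with $\mu$ the law of $\frac12+E_1/w$. Integrate the resulting measure over $w$ against the law of $W$, and call the result $M'$. Writing $r$ for the integral in Lemma 2(iii), the pair density of $M'$ is $K\{1-(1-\eta)r/\eta\}$. Define
$$P=(1-\eta)c_\lambda M_Z+\eta M' .$$
This measure is nonnegative and exchangeable, and its pair density is
$$(1-\eta)K(1+r)+\eta K-(1-\eta)Kr=K .$$
It is therefore a probability law in $\mathcal P_k(\theta,0)$. It does not depend on $p$.

Let $x=s+\frac12$, and let $\mathcal E=\{\max_jX_j\ge x\}$ be the alarm event. All estimates below are uniform in $p$. The last assertion of Lemma 3 gives
$$M'(\mathcal E)\le2E\min\{1,ke^{-sW}\}\le\frac{2s^{-\alpha}}{\Gamma(\alpha)}\int_0^\infty\min\{1,ke^{-v}\}v^{\alpha-1}dv\lesssim y^\alpha .$$
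Hence $\eta M'(\mathcal E)=o(1)y^\alpha$.

For the main component, put
$$L=\lambda(e^\pi/\varepsilon)^\varepsilon,\qquad\kappa=(1-\varepsilon)^{-2}(e^\pi/\varepsilon)^\varepsilon,$$
so that $L/x\le\kappa y$. With $n$ as in Lemma 2(ii), we have $k^{1/n}\le e^{\pi\varepsilon}$. That part of the lemma therefore gives $kEZ^n\le L^n$ for large $k$.

Split the integral defining $M_Z$ at $w=L/x$. Above that point, apply a union bound and then Markov's inequality:
$$M_Z(\mathcal E)\le\rho\big((0,L/x]\big)+\frac k{\Gamma(\alpha)}\int_{L/x}^\infty\bar F(wx)w^{\alpha-1}dw\le\rho\big((0,\kappa y]\big)+\frac{(\kappa y)^\alpha}{\Gamma(\alpha)(n-\alpha)} .$$
By Lemma 2(i) and continuity of the limit law, $\bar F(w/2)^2\to e^{-w}$ uniformly. Thus $\rho((0,\kappa y])=G(\kappa y)+o(1)y^\alpha$. Combining these estimates with (2),
$$A(p)\le\kappa^\alpha G(y)+o(1)y^\alpha .$$

Fix $y_0>0$. For $y\le y_0$, (2) now gives $A(p)/G(y)\le\kappa^\alpha+o(1)$. For $y>y_0$, the ratio is at most $1/G(y_0)$. Since $y_0$ is arbitrary,
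$$\limsup_{k\to\infty}\ \sup_{0<p<1}\frac{A(p)}{G(y)}\le\kappa^\alpha .$$
Finally, $\kappa\to1$ as $\varepsilon\to0$. Letting $\varepsilon=\varepsilon_k$ decrease to zero sufficiently slowly proves the claim. ∎

## C Largest Coverage

**Proof of Theorem 2(a).** If an alarm occurs, then either $V_1\le\bar p$, or some $j\ge2$ has $V_j\le p$ while $V_1>\bar p$. By (1),
$$A(p)\le\bar p+(k-1)\{p-C_\theta(p,\bar p)\}.$$
Moreover,
$$C_\theta(p,\bar p)\ge p\{1+(p/\bar p)^\theta\}^{-\alpha}\ge p\{1-\alpha(p/\bar p)^\theta\}.$$
Hence $A(p)\le\bar p+\alpha kp^{1+\theta}\bar p^{-\theta}=m\bar p$. ∎

**Proof of Theorem 2(b).** Use the sequence of Section 4.2. Given $w$, each detector independently raises an alarm with probability at least $\bar F(wp^{-\theta})$. The substitution $w=\bar p^{\,\theta}v$ gives
$$\frac{A(p)}{\bar p}\ge\frac{\Gamma(m)^2}{\Gamma(\alpha)}\int_0^\infty\Big\{1-e^{-k\bar F(k^{1/m}v)}\Big\}\,\bar F(\bar p^{\,\theta}v/2)^2\,v^{\alpha-1}dv. \tag{12}$$
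Since $1/Z$ is gamma with shape $m$,
$$\frac{e^{-1/t}t^{-m}}{\Gamma(1+m)}\le\bar F(t)\le\frac{t^{-m}}{\Gamma(1+m)} .$$
For $\bar p\le1$, the integral in (12) over $[1,2]$ is therefore bounded below by a positive constant depending only on $\theta$. Monotonicity in $p$ then gives $A(p)\ge c_\theta\min\{1,\bar p\}$ for all $p$.

As $k\to\infty$ and $\bar p\to0$, Fatou's lemma bounds the lower limit of (12) from below by
$$\frac{\Gamma(m)^2}{\Gamma(\alpha)}\int_0^\infty\big\{1-e^{-v^{-m}/\Gamma(1+m)}\big\}v^{\alpha-1}dv=\Gamma(m)\Gamma(1/m)\Gamma(1+m)^{-\alpha/m}.$$
This equals $\Gamma(1+1/m)\Gamma(1+m)^{1/m}$. It is at least $m/e$, because
$$\Gamma(1+1/m)\ge e^{-\gamma/m},\qquad\Gamma(1+m)\ge\sqrt{2\pi}\,(m/e)^m,\qquad\sqrt{2\pi}>e^\gamma .\qquad∎$$

## D Unequal Similarities

**Proof of Theorem 3(a).** It suffices to treat large $k$. Take $h$ from Appendix A with $\lambda=\pi^{-1}\log k$, and put $g(u)=h(u^{-\theta})$. This function extends continuously to $u=0$, vanishes for $u\ge1$ and satisfies $g^2\le k$. Define
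$$T=\frac1k\sum_jg(V_j/p),\qquad Q(\vartheta)=\iint_{[0,1]^2}g(u)g(v)\,d\Lambda_\vartheta(u,v).$$
Then $ET=p\int_0^1g(u)\,du$. Condition (4) implies weak convergence of the rescaled pair measures on $[0,1]^2$, so
$$p^{-1}E[g(V_i/p)g(V_j/p)]\to Q(\theta_{ij}).$$

We show that $Q$ is nonnegative and nondecreasing. With $a=1/\vartheta$, the density of $\Lambda_\vartheta$ is
$$(1+\vartheta)(uv)^{-1/2}\big\{2\cosh\big(\tfrac\vartheta2\log(u/v)\big)\big\}^{-2-a}.$$
By (6) and Fourier inversion,
$$Q(\vartheta)=\frac1{2\pi}\int_{\mathbb R}\Big|\int_0^1g(u)u^{-1/2+i\xi}du\Big|^2\,\frac{|\Gamma(1+a/2+ia\xi)|^2}{\Gamma(1+a)}\,d\xi .$$
Euler's product for the gamma function gives
$$\frac{|\Gamma(1+a/2+ia\xi)|^2}{\Gamma(1+a)}=\prod_{l\ge1}\Big\{1+\frac{a^2(\xi^2+1/4)}{l(l+a)}\Big\}^{-1}.$$
Every factor decreases in $a$. Therefore $0\le Q(\theta_{ij})\le Q(\theta)$.

The diagonal terms contribute at most $p$ to $ET^2$. The inequality $(ET)^2\le A(p)\,ET^2$ now gives
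$$\liminf_{p\to0}\frac{A(p)}p\ge\frac{\big(\int_0^1g(u)\,du\big)^2}{1+Q(\theta)} .$$
Substituting $\sigma=u^{-\theta}$ and using Fubini's theorem,
$$\int_0^1g(u)\,du=\int_0^\infty\frac{H(v)v^{\alpha-1}}{\Gamma(\alpha)}dv,\qquad Q(\theta)=\int_0^\infty\frac{H(v)^2v^{\alpha-1}}{\Gamma(\alpha)}dv .$$
By Lemma 1, both are $(1+o(1))\lambda^\alpha/\Gamma(1+\alpha)$. ∎

**Proof of Theorem 3(b).** Put $u=k^{1/(1+\theta)}\ge1$. The union bound of Appendix C and condition (4) give
$$\limsup_{p\to0}\frac{A(p)}p\le u+\sum_{j\ge2}\{1-\Lambda_{\theta_{1j}}(u,1)\}\le u+\sum_{j\ge2}\frac{u^{-\theta_{1j}}}{\theta_{1j}}\le u+\alpha ku^{-\theta}=mu .\qquad∎$$
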